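# Rates of convergence beyond 1/n for interpolation problems with a fixed design distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

A smooth function on $[0,1]^d$ is observed without noise at $n$ independent random points, and the $L_1$ error is measured with respect to their distribution. If this distribution may change with $n$, no amount of smoothness yields a rate better than $1/n$. We ask what is left of this barrier if the distribution is arbitrary but fixed. For $(p,C)$-smooth functions with $p>d$ we characterize all sequences which are, up to a constant, a lower bound on the minimax risk of a single design. In particular, the barrier moves to $n^{-1}(\log n)^{-p/d}$: one estimate achieves this rate for every design at most sample sizes, and there is a design with an infinitely differentiable density for which the rate cannot be improved at any sample size. For analytic functions the barrier is $n^{-1}\exp(-(\kappa+o(1))(\log n)^{1/(d+1)})$, and we compute $\kappa$.

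*AMS classification:* Primary 62G08; secondary 41A05, 41A46, 62C20.

*Key words and phrases:* Analytic functions, individual rate of convergence, interpolation, noiseless regression, random design.

## 1. Introduction

Let $\mu$ be a probability measure on $[0,1]^d$, called the design, and let $X,X_1,X_2,\dots$ be independent with distribution $\mu$. An unknown function $m$ from a class $\mathcal F$ is to be recovered from the exact values $Y_i=m(X_i)$. For a fixed $q\ge1$ we consider the minimax risk of the design,

$$R_n(\mu)=\inf_{m_n}\sup_{m\in\mathcal F}\mathbf E\int|m_n(x)-m(x)|^q\,\mu(dx),$$

where $m_n$ ranges over all estimates based on $(X_1,Y_1),\dots,(X_n,Y_n)$. In this introduction we take $q=1$.

Kohler and Krzyżak (2013) studied this problem for $(p,C)$-smooth functions. They proved the lower bound $n^{-p/d}$ for the uniform design, and for $d=1$ and integer $p$ they attained it by nearest neighbor polynomial interpolation. They also showed that without assumptions on the design the risk can be of order $1/n$, however smooth $m$ is.

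The design in the latter result has an atom of mass $1/n$, so it is tailored to one sample size. If it is kept fixed while the sample grows, its risk tends to zero exponentially fast. This raises the question of how slowly $R_n(\mu)$ can decrease for one and the same $\mu$. Can a single design enforce the rate $1/n$ at all sample sizes?

We show that for $p>d$ it cannot, and we determine exactly which lower bounds a single design can enforce. Among sequences $a_n$ for which $na_n$ is non-increasing, the largest one is

$$\frac1{n\,(\log n)^{p/d}}.$$

Thus smoothness beyond $p=d$ does help under every design: it contributes the rate of the uniform design, with $n$ replaced by $\log n$. For general sequences the criterion depends on the order of the numbers $na_n$ as well as on their sizes. For analytic functions we find the corresponding rate together with the sharp constant in its exponent.

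Noiseless regression has since been studied for designs bounded away from zero (cf. Bauer et al. (2017) and Krieg, Novak and Sonnleitner (2022)) and for points chosen by the statistician (cf. Kohler (2014)). Lower bounds in which the distribution does not depend on $n$ are known as individual, strong or universal lower bounds (cf. Antos and Lugosi (1998), Chapter 3 in Györfi et al. (2002), Bousquet et al. (2021) and, for noiseless regression, Attias et al. (2024)). They are usually required to hold for infinitely many $n$. In our problem that notion does not distinguish between the classes with $p>d$, see Remark 2.

Closest to our upper bound are the bounds on the cumulative loss in noiseless online regression, cf. Kimber and Long (1995), Attias et al. (2023) and Doron-Arad, Mehalel and Mossel (2026). A finite cumulative loss yields an estimate whose risks at each fixed $m$ are summable in $n$. Summability allows, e.g., the rate $n^{-1}(\log n)^{-2}$ for every $p$. As far as we know, neither the rates above nor the characterization have been obtained before.

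Our main tool is a deterministic inequality for sequences of points in which each function value is poorly determined by the preceding ones. Similar sequences define the eluder dimension of Russo and Van Roy (2013). They also occur in the analysis of greedy algorithms by DeVore, Petrova and Wojtaszczyk (2013), whose determinant argument we borrow for analytic functions. For finite smoothness that argument loses a power of the length of the sequence. We use instead an elimination procedure, whose induction over ordered sets of multi-indices is modeled on Fefferman (2005).

Section 2 states the results, and Section 3 contains the proofs.

## 2. Main results

Throughout, $\mathcal F$ is a convex set of continuous functions $[0,1]^d\to[-1,1]$ which is compact in the supremum norm and satisfies $\mathcal F=-\mathcal F$. Our main example is the following.

**Definition 1** *Let $C>0$ and $p=k+\beta$ with $k\in\mathbb N_0$ and $0<\beta\le1$. A function on $\mathbb R^d$ is $(p,C)$-smooth if it is $k$ times continuously differentiable and each partial derivative $g$ of order $k$ satisfies $|g(x)-g(z)|\le C\|x-z\|^\beta$ for all $x,z$. The class $\mathcal F^{(p,C)}$ consists of the restrictions to $[0,1]^d$ of the $(p,C)$-smooth functions $\mathbb R^d\to[-1,1]$.*

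We estimate $m(x)$ by

$$m_n^*(x)=\text{midpoint of }\{f(x):f\in\mathcal F,\ f(X_i)=Y_i\text{ for }i=1,\dots,n\}.$$

This estimate does not depend on $\mu$. For a finite set $S\subset[0,1]^d$ put

$$e(x;S)=\max\{f(x):f\in\mathcal F,\ f=0\text{ on }S\},$$

and let $S_n=\{X_1,\dots,X_n\}$. By compactness, $e$ and the endpoints of the interval above are semicontinuous in all their arguments, hence measurable.

Half the difference of two interpolants from $\mathcal F$ belongs to $\mathcal F$ and vanishes on $S_n$. Hence $|m_n^*(x)-m(x)|\le e(x;S_n)$, and

$$R_n(\mu)\le\mathbf E\sup_{m\in\mathcal F}\int|m_n^*-m|^q\,d\mu\le L_n(\mu):=\mathbf E\{e(X;S_n)^q\}.\tag{1}$$

The sequence $L_n(\mu)$ is non-increasing, and our upper bounds are stated for it. Up to a factor $2^q$ they also hold for every estimate which interpolates the data by a function from $\mathcal F$.

We begin with the deterministic inequality.

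**Theorem 1** *Let $\mathcal F=\mathcal F^{(p,C)}$. Assume that $x_1,\dots,x_N\in[0,1]^d$ and $0<t_1\le\dots\le t_N$ satisfy*

$$e(x_j;\{x_1,\dots,x_{j-1}\})\ge t_j\qquad(j=1,\dots,N).$$

*Then $\sum_{j=1}^Nt_j^{d/p}\le c_1$, where $c_1$ depends only on $p$, $C$ and $d$.*

The monotonicity of the $t_j$ cannot be dropped: along successively refined grids one can take $t_j$ of order $j^{-p/d}$. It leads to the following quantity.

**Definition 2** *For $r>0$ and a non-negative sequence $b=(b_j)_{j\ge0}$ let*

$$V_r(b)=\sup\sum_{j\in J}t_j^r,$$

*where the supremum is over all finite $J\subset\mathbb N_0$ and all non-decreasing $(t_j)_{j\in J}$ with $0<t_j\le b_j$.*

Directly from the definition we have

$$\varepsilon^r\cdot\#\{j:b_j\ge\varepsilon\}\le V_r(b)\le\sum_jb_j^r,\qquad V_r\big(((j+1)^{-1/r})_{j\ge0}\big)=1.\tag{2}$$

Our upper bound needs no assumption on the design.

**Theorem 2** *Let $\mathcal F=\mathcal F^{(p,C)}$ and assume $r=d/(pq)<1$. There is a constant $c_2$, depending only on $p$, $C$, $d$ and $q$, such that every design $\mu$ satisfies*

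$$V_r\big((2^jL_{2^j}(\mu))_{j\ge0}\big)\le c_2.$$

For $2^j\le n<2^{j+1}$ we have $nL_n\le2\cdot2^jL_{2^j}$, and the sum of $1/n$ over these $n$ is at most one. So (2) gives the next corollary. Since $\sum_{n\le N}1/n\ge\log N$, it says that the rate $n^{-1}(\log n)^{-pq/d}$ holds for all but a fraction $\delta$ of the sample sizes, counted on a logarithmic scale.

**Corollary 1** *Under the assumptions of Theorem 2 there is a constant $c_3$ with the following property. For every design $\mu$, every $N\ge2$ and every $\delta\in(0,1)$, the inequality*

$$L_n(\mu)\le\frac{c_3}{n\,(\delta\log N)^{pq/d}}$$

*holds for all $n\le N$ outside a set $E$ with $\sum_{n\in E}1/n\le\delta\log N$.*

Next we show that Theorem 2 is the only restriction, even if the design is known and has a smooth density.

**Theorem 3** *Let $\mathcal F=\mathcal F^{(p,C)}$ and $r=d/(pq)<1$, and let $V_r(b)<\infty$. Then there exist a design $\mu$ with an infinitely differentiable density and a constant $c_4>0$ such that the following holds for $a_n=b_{\lfloor\log_2n\rfloor}/n$.*

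*a) $R_n(\mu)\ge c_4a_n$ for all $n\ge2$.*

*b) If $p$ is not an integer, then for every sequence of estimates there is a single $m\in\mathcal F$ such that the set $E$ of all $n$ with $\mathbf E\int|m_n-m|^qd\mu\ge c_4a_n$ satisfies*

$$\limsup_{N\to\infty}\frac1{\log N}\sum_{n\in E,\,n\le N}\frac1n\ge\frac12.$$

Theorems 2 and 3 together with (1) answer the question from the introduction.

**Corollary 2** *Let $\mathcal F=\mathcal F^{(p,C)}$ and $pq>d$. Let $(a_n)$ be any non-negative sequence, and put $b_j=\max\{na_n:2^j\le n<2^{j+1}\}$. There exist a design $\mu$ and a constant $c>0$ with $R_n(\mu)\ge c\,a_n$ for all $n\ge2$ if and only if*

$$V_{d/(pq)}(b)<\infty.$$

*If $na_n$ is non-increasing, this condition is equivalent to $a_n=O\big(n^{-1}(\log n)^{-pq/d}\big)$.*

The last statement follows from (2).

**Remark 1.** The criterion is not invariant under rearrangement. It holds for $b_j=(j+1)^{-1/r}$. It fails if this sequence is reversed within each of the blocks $2^{i^2}\le j<2^{(i+1)^2}$, because the sums of $b_j^r$ over these blocks are unbounded.

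**Remark 2.** Theorem 2 and (2) imply $\sum_nL_n(\mu)<\infty$. The sequence $\int e(x;S_n)^q\mu(dx)$ is therefore almost surely summable, and it is non-increasing. So for every design the error of $m_n^*$ is $o(1/n)$, uniformly in $m$, both almost surely and in expectation.

Nothing more holds for all large $n$. Given positive $\varepsilon_n\to0$, apply Theorem 3 with $b_j=\max_{2^j\le n<2^{j+1}}\sqrt{\varepsilon_n}$ on a sufficiently sparse infinite set of $j$, and $b_j=0$ otherwise. This gives a design with $\limsup_n nR_n(\mu)/\varepsilon_n=\infty$. In particular, the exceptional set in Corollary 1 is needed.

**Remark 3.** The assumption $pq>d$ is necessary. For $pq\le d$, Theorem 3 in Kohler and Krzyżak (2013) and Jensen's inequality show that the uniform design has $R_n\ge c\,n^{-pq/d}\ge c/n$ for all $n\ge2$.

Finally we turn to classes of infinite smoothness. Let

$$\delta_l=\inf_{\mathcal V}\ \sup_{f\in\mathcal F}\ \inf_{g\in\mathcal V}\ \sup_{x\in[0,1]^d}|f(x)-g(x)|$$

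be the Kolmogorov widths of $\mathcal F$, where $\mathcal V$ ranges over the spaces of bounded real functions of dimension at most $l$.

**Theorem 4** *Assume that $-\log\delta_l=(\sigma+o(1))\,l^\gamma$ for some $\sigma,\gamma>0$. Put*

$$\omega=\frac\gamma{1+\gamma},\qquad\kappa=(1+\gamma)\Big(1+\frac1\gamma\Big)^{\omega}(q\sigma)^{1-\omega}.$$

*Then*

$$\max_\mu\ \liminf_{n\to\infty}\frac{\log(nR_n(\mu))}{(\log n)^\omega}=-\kappa,$$

*and the same holds with $L_n(\mu)$ in place of $R_n(\mu)$.*

**Example.** Let $E_\rho=\{(1+\cos z)/2:|\operatorname{Im}z|<\rho\}$ be the Bernstein ellipse around $[0,1]$. Let $\mathcal F$ consist of the real functions which have a holomorphic extension to $E_\rho^d$ bounded by one. It is classical that the assumption holds with $\gamma=1/d$ and $\sigma=\rho\,(d!)^{1/d}$; see Bandtlow and Nivoche (2022) for general domains. Hence

$$\omega=\frac1{d+1},\qquad\kappa=\Big(1+\frac1d\Big)\big((d+1)!\,(q\rho)^d\big)^{1/(d+1)}.$$

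For $d=q=1$, the largest lower bound which one design can enforce at all sample sizes is $n^{-1}\exp\big(-(1+o(1))\sqrt{8\rho\log n}\big)$.

## 3. Proofs

We use three simple facts. First, $e(x;S)$ can only decrease when $S$ grows. Second, splitting the sample into $l$ independent parts gives

$$\mathbf P\{e(x;S_{ln})\ge t\}\le\mathbf P\{e(x;S_n)\ge t\}^l,\tag{3}$$

and the same holds with $>t$ on both sides. Third, if $f,g\in\mathcal F$ agree on a set $G$, then every estimate satisfies

$$\max_{m\in\{f,g\}}\mathbf E\int|m_n-m|^q\,d\mu\ge\mu(G)^n\int\Big|\frac{f-g}2\Big|^qd\mu.\tag{4}$$

Indeed, on the event $S_n\subset G$ both functions produce the same data, and $|y-f|^q+|y-g|^q\ge2|(f-g)/2|^q$ for all $y$. This is the argument of Theorem 4 in Kohler and Krzyżak (2013).

The letter $c$ denotes positive constants which may change from line to line. A maximum over the empty set is zero.

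### 3.1. Proof of Theorem 1

In this proof $c$ depends only on $p$, $C$ and $d$. Choose $f_j\in\mathcal F$ with $f_j(x_j)\ge t_j$ and $f_j(x_i)=0$ for $i<j$. Let $H\ge1$ be a large constant, to be fixed last, and let $h_j$ be the largest number of the form $2^{-l}$, $l\in\mathbb N_0$, with $Hh_j^p\le t_j$. Then $h_1\le\dots\le h_N$ and $t_j<H(2h_j)^p$, so it suffices to bound $\sum_jh_j^d$.

We will assign to each $j$ a dyadic cube containing $x_j$, in such a way that few indices share a cube and the earlier points leave much of the cube empty.

**Step 1: Moments.** We use nested partitions of $Q_0=[0,1]^d$ into dyadic cubes. For such a cube $Q$, with center $z_Q$ and side length $h_Q$, let $T_Qf$ be the Taylor polynomial of $f$ of degree $k$ at $z_Q$. Then

$$|f(x)-T_Qf(x)|\le c\|x-z_Q\|^p\qquad(f\in\mathcal F,\ x\in Q_0).\tag{5}$$

List the multi-indices of degree at most $k$ as $\alpha_1,\dots,\alpha_D$, in order of non-decreasing degree, and put

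$$\varphi_{Q,\nu}(x)=h_Q^p\Big(\frac{x-z_Q}{h_Q}\Big)^{\alpha_\nu}.$$

For a finite linear combination $\xi$ of point evaluations define

$$W_Q(\xi)=\max_\nu|\xi(\varphi_{Q,\nu})|,\qquad U_Q(\xi)=\sup_{f\in\mathcal F}|\xi(f-T_Qf)|.$$

For $K\ge1$ we call an index $\nu$ *$K$-dominated* for $(\xi,Q)$ if

$$|\xi(\varphi_{Q,\nu})|\le K\max_{\tau<\nu}|\xi(\varphi_{Q,\tau})|.$$

These notions have the following properties.

* (P1) $|\xi(P)|\le c\,W_Q(\xi)\,h_Q^{-p}\sup_Q|P|$ for every polynomial $P$ of degree at most $k$.
* (P2) If $Q'$ is the parent of $Q$, then $W_{Q'}(\xi)\le c\,W_Q(\xi)$.
* (P3) If $Q\subset Q'$, then $U_{Q'}(\xi)\le U_Q(\xi)+c\,W_{Q'}(\xi)$.
* (P4) If $Q\subset Q'$ and $\nu$ is $K$-dominated for $(\xi,Q)$, then $\nu$ is $cK$-dominated for $(\xi,Q')$.

Property (P1) follows by scaling from the equivalence of norms on a finite-dimensional space. It gives (P2) when applied to $\varphi_{Q',\nu}$. It gives (P3) when applied on $Q'$ to $T_Qf-T_{Q'}f$, which by (5) is bounded there by $ch_{Q'}^p$.

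For (P4) put

$$\psi_\tau=(h_{Q'}/h_Q)^{p-|\alpha_\tau|}\varphi_{Q,\tau}=h_{Q'}^p\Big(\frac{x-z_Q}{h_{Q'}}\Big)^{\alpha_\tau}.$$

The factors $(h_{Q'}/h_Q)^{p-|\alpha_\tau|}$ are non-increasing in $\tau$, so $|\xi(\psi_\nu)|\le K\max_{\tau<\nu}|\xi(\psi_\tau)|$. By the binomial theorem, the bases $(\psi_\tau)$ and $(\varphi_{Q',\tau})$ are related in both directions by lower triangular matrices with entries bounded by $c$. This proves (P4).

**Step 2: Elimination.** A *$j$-relation* is a functional of the form

$$\xi(f)=f(x_j)+\sum_{i<j}\lambda_if(x_i).$$

Every $j$-relation satisfies

$$\xi(f_j)=f_j(x_j)\ge Hh_j^p.\tag{6}$$

For $A\subset\{1,\dots,D\}$ let $v(A)=\sum_{\nu\in A}2^{D-\nu}$. Let $c_*\ge1$ be large, depending only on $p$, $C$ and $d$, and define $K_0=c_*$ and $K_{v+1}=c_*K_v^{D+2}$.

Consider triples $(\xi,Q,A)$ in which $\xi$ is a $j$-relation and $Q$ is a dyadic cube with $x_j\in Q$ and $h_Q\ge h_j$. We call such a triple *admissible for $j$* if, with $K=K_{v(A)}$,

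$$h_j^p\le W_Q(\xi)\le Kh_j^p,\qquad U_Q(\xi)\le Kh_j^p,$$

and every $\nu\in A$ is $K$-dominated for $(\xi,Q)$.

By (5), evaluation at $x_j$, the cube of side length $h_j$ containing $x_j$, and $A=\emptyset$ form an admissible triple. For each $j$ choose an admissible triple $(\xi_j,Q_j,A_j)$ with maximal $v(A_j)$. We claim that, for $H$ large,

$$\text{the triples }(h_j,Q_j,A_j),\ j=1,\dots,N,\text{ are pairwise distinct.}\tag{7}$$

Suppose that $i<j$ both give $(h,Q,A)$. Write $K=K_{v(A)}$, $a_\nu=\xi_j(\varphi_{Q,\nu})$ and $a'_\nu=\xi_i(\varphi_{Q,\nu})$. Repeated use of domination gives, for every $\nu$,

$$|a_\nu|\le K^D\max_{\tau\le\nu,\,\tau\notin A}|a_\tau|,\qquad|a'_\nu|\le K^D\max_{\tau\le\nu,\,\tau\notin A}|a'_\tau|.\tag{8}$$

In particular, some $\tau\notin A$ has $|a'_\tau|\ge K^{-D}h^p$.

Among the $\tau\notin A$ with $a'_\tau\ne0$, let $\nu_0$ minimize $2^\tau|a_\tau/a'_\tau|$. Put

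$$\lambda=a_{\nu_0}/a'_{\nu_0},\qquad\zeta=\xi_j-\lambda\xi_i.$$

Then $\zeta$ is a $j$-relation and $|\lambda|\le2^DK^{D+1}$. Therefore

$$W_Q(\zeta)+U_Q(\zeta)\le cK^{D+2}h^p.\tag{9}$$

Let $a''_\nu=a_\nu-\lambda a'_\nu=\zeta(\varphi_{Q,\nu})$, so that $a''_{\nu_0}=0$. For $\tau<\nu_0$ with $\tau\notin A$, the choice of $\nu_0$ gives $|\lambda a'_\tau|\le|a_\tau|/2$, and hence

$$|\lambda a'_\tau|\le|a_\tau|/2\le|a''_\tau|.$$

By (8), each $\nu\in A$ with $\nu<\nu_0$ thus satisfies $|a''_\nu|\le3K^D\max_{\tau<\nu}|a''_\tau|$. So every element of

$$A'=\{\nu\in A:\nu<\nu_0\}\cup\{\nu_0\}$$

is $3K^D$-dominated for $(\zeta,Q)$. Note that $v(A')>v(A)$.

It remains to restore the lower bound on $W$. Suppose that $W_{Q_0}(\zeta)<h^p$. Since $|T_{Q_0}f_j|\le c$ on $Q_0$, properties (P1) and (P3) together with (9) give

$$|\zeta(f_j)|\le U_{Q_0}(\zeta)+c\,W_{Q_0}(\zeta)\le cK^{D+2}h^p.$$

For $H$ large this contradicts (6).

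Hence there is a smallest dyadic cube $Q'\supseteq Q$ with $W_{Q'}(\zeta)\ge h^p$. We have $W_{Q'}(\zeta)\le cK^{D+2}h^p$, by (9) if $Q'=Q$ and by (P2) otherwise. By (P3), a bound of the same form holds for $U_{Q'}(\zeta)$. By (P4), the elements of $A'$ are $cK^D$-dominated for $(\zeta,Q')$.

Since $K_{v(A')}\ge c_*K^{D+2}$, the triple $(\zeta,Q',A')$ is admissible for $j$ if $c_*$ is large enough. This contradicts the maximality of $v(A_j)$ and proves (7).

**Step 3: Packing.** Let $K=K_{2^D}$, $P_j=T_{Q_j}f_j$ and $M_j=\sup_{Q_j}|P_j|$. From (6), admissibility and (P1) we get

$$H\le K+cKh_{Q_j}^{-p}M_j.$$

If $i<j$ and $x_i\in Q_j$, then $f_j(x_i)=0$, so $|P_j(x_i)|\le ch_{Q_j}^p$ by (5). Put $\eta=(8d)^{-k}/4$. We now fix $H$ so large that Step 2 applies, $M_j>0$, and $|P_j(x_i)|\le\eta M_j$ for all such $i$ and $j$.

The gradient of $P_j$ is bounded on $Q_j$ by $cM_j/h_{Q_j}$. Hence there is an integer $l_0\ge1$, depending only on $k$ and $d$, with the following property. Every dyadic subcube of $Q_j$ which has side length at most $2^{-l_0}h_{Q_j}$ and contains some $x_i$ with $i<j$ lies in

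$$Z_j=\{x\in Q_j:|P_j(x)|\le2\eta M_j\}.$$

The inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|P|\le(4d\,|Q|/|Z|)^k\sup_Z|P|$ for polynomials of degree at most $k$ and sets $Z\subset Q$ of volume $|Z|>0$. By the choice of $\eta$ it implies $|Z_j|\le|Q_j|/2$.

Divide the indices $j$ into classes according to the value of $s=\log_2(h_{Q_j}/h_j)\in\mathbb N_0$ and the residue of $\log_2h_j$ modulo $l_0$. By (7), a cube occurs at most $2^D$ times within one class.

If $i$ and $j$ are in the same class and $Q_i\subsetneq Q_j$, then $h_i\le2^{-l_0}h_j$. *By monotonicity this forces $i<j$*, and so $Q_i\subset Z_j$. Now remove from each cube of the class all strictly smaller cubes of the class. At least half of its volume remains, and the remainders of distinct cubes are disjoint. The distinct cubes of one class therefore have total volume at most $2$.

Since $h_j^d=2^{-sd}|Q_j|$, we conclude

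$$\sum_{j=1}^Nh_j^d\le\sum_{s=0}^\infty2^{-sd}\cdot l_0\cdot2^D\cdot2\le l_0\,2^{D+2}.\qquad\square$$

### 3.2. Proof of Theorem 2

We need a substitute for the triangle inequality.

**Lemma 1** *Let $b^{(l)}$ be countably many non-negative sequences, and let $\theta_l>0$ with $\sum_l\theta_l\le1$. If $b\le\sum_lb^{(l)}$ termwise, then $V_r(b)\le\sum_l\theta_l^{-r}V_r(b^{(l)})$.*

**Proof.** Let $(t_j)_{j\in J}$ be as in Definition 2. For each $j\in J$ there is an $l$ with $\theta_lt_j\le b_j^{(l)}$. Partition $J$ accordingly, and apply Definition 2 to $(\theta_lt_j)$ on each part. $\square$

**Proof of Theorem 2.** Since $r<1$, we cannot simply take expectations in Theorem 1: a large error might occur with small probability at each of many dyadic sample sizes. To exclude this we work with medians and quantiles.

**Step 1: Medians.** For $j\ge0$ let $u_j(x)$ be the largest $t\in[0,1]$ with $\mathbf P\{e(x;S_{2^j})^q\ge t\}\ge1/2$, and let $u_{-1}=1$. By (3), for $0\le i\le j$,

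$$\mathbf P\{e(x;S_{2^j})^q>u_i(x)\}\le2^{-2^{j-i}}.$$

If $i$ is the first index for which this event occurs, then $e(x;S_{2^j})^q\le u_{i-1}(x)$. Consequently

$$\mathbf E\{e(x;S_{2^j})^q\}\le u_j(x)+\sum_{i=0}^j2^{-2^{j-i}}u_{i-1}(x).$$

With $\tilde b_j=2^j\int u_j\,d\mu$ for $j\ge-1$, this gives

$$2^jL_{2^j}(\mu)\le\tilde b_j+\sum_{l=0}^j2^{l+1-2^l}\,\tilde b_{j-l-1}.$$

Write $\tilde b=(\tilde b_j)_{j\ge0}$. Each shifted sequence $j\mapsto\tilde b_{j-l-1}$, set to zero for $j<l$, has $V_r$ at most $1+V_r(\tilde b)$. By Lemma 1 with geometric weights, it therefore suffices to bound $V_r(\tilde b)$.

**Step 2: Quantiles.** For integers $l\le j$ let $s_j^{(l)}$ be the largest $t\in[0,1]$ with $\mu\{u_j\ge t\}\ge2^{l-j}$. For $l>j$ let $s_j^{(l)}=0$. The decreasing rearrangement of $u_j$ with respect to $\mu$ is at most $s_j^{(l)}$ on $(2^{l-j},2^{l-j+1})$, so

$$\tilde b_j\le\sum_{l\in\mathbb Z}2^ls_j^{(l)}.\tag{10}$$

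We show that

$$V_r(s^{(l)})\le\begin{cases}4c_12^{-l}&\text{if }l\ge0,\\4c_1(|l|+1)&\text{if }l<0.\end{cases}\tag{11}$$

Let $(t_j)_{j\in J}$ be non-decreasing with $0<t_j\le s_j^{(l)}$, and put $G_j=\{u_j\ge t_j\}$. Then $\mu(G_j)\ge2^{l-j}$.

*The case $l\ge0$.* For $j\in J$ select all $X_n$ with $2^{j-1}<n\le2^j$ and $e(X_n;S_{n-1})^q\ge t_j$, and let $N_j$ be their number. Given $X_n\in G_j$, the point $X_n$ is selected with probability at least $1/2$. Thus $\mathbf EN_j\ge2^{l-2}$.

Apply Theorem 1 to all selected points in their order of appearance, with thresholds $t_j^{1/q}$. It yields $\sum_{j\in J}N_jt_j^r\le c_1$. Taking expectations proves (11).

*The case $l<0$.* Let $J'$ be the part of $J$ in one residue class modulo $|l|+1$. For $j\in J'$ consider the window

$$2^j<n\le2^{j+|l|+1}.$$

These windows are disjoint. The window of $j$ has at least $1/\mu(G_j)$ elements, so with probability at least $1/2$ it contains an $n$ with $X_n\in G_j$. Take the first such $n$, and select $X_n$ if $e(X_n;S_{2^j})^q\ge t_j$. The observations in the window are independent of $S_{2^j}$, so a point is selected with probability at least $1/4$.

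All points selected in earlier windows belong to $S_{2^j}$. Theorem 1 therefore applies to the selected points, and taking expectations gives $\sum_{j\in J'}t_j^r\le4c_1$. Summing over the residue classes proves (11).

Finally, (10), (11) and Lemma 1 with $\theta_l=1/(4(1+l^2))$ give

$$V_r(\tilde b)\le c\sum_{l\ge0}(1+l^2)^r\,2^{-(1-r)l}+c\sum_{l<0}(1+l^2)^r(|l|+1)\,2^{-r|l|}.$$

Both series converge because $0<r<1$. $\square$

### 3.3. Proof of Theorem 3

The design will be a mixture whose $j$-th component has mass $2^{-j-1}$. This component sits at the center of a cube of volume at least $c\,b_j^r$ which the earlier components do not enter. We first arrange the cubes on a line.

**Step 1: Placing the cubes.** Put $B=3^d$ and $\eta=1/(3V_r(b)+10)$. Let $v_j$ and $v_j'$ be the largest integer powers of $B$ with

$$v_j\le\eta\max\{b_j^r,(j+1)^{-2}\},\qquad v_j'\le\eta\,(j+1)^{-2}.$$

Then $v'_j\le v_j<1$.

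A *cell* is an interval $[iv,(i+1)v)$, where $i\in\mathbb N_0$ and $v$ is an integer power of $B$. It is *central* if $i\equiv(B-1)/2$ modulo $B$. We construct cells $I_j$ of length $v_j$ recursively. The *core* $I_j'$ is the cell of length $v_j'$ with the same midpoint as $I_j$, and $z_j$ denotes the right endpoint of $I_j$.

Given $I_0,\dots,I_{j-1}$, put

$$y_j=\max\{z_i:i<j,\ v_i\le v_j\}.$$

Let $I_j$ be the leftmost cell of length $v_j$ in $[y_j,\infty)$ which is neither central nor contained in an earlier core. Then

$$I_j\cap I_i'=\emptyset\qquad(i<j).\tag{12}$$

Indeed, if $v_i\le v_j$, then $I_j$ lies to the right of $I_i$. If $v_i'\ge v_j$, then $I_j$ could meet $I_i'$ only by being contained in it. If $v_i'<v_j<v_i$, then $I_i'$ lies in a central cell of length $v_j$.

Let $\Gamma$ be the union of all cores. Its length $|\Gamma|$ is at most $2\eta$. Each cell skipped in the choice of $I_j$ is central or lies in $\Gamma$, and no two central cells of the same length are adjacent. Hence

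$$z_j-y_j\le3v_j+2\,|\Gamma\cap[y_j,z_j)|.$$

Either $y_j=0$, or $y_j=z_i$ for some $i<j$ with $v_i\le v_j$. Following these links back to zero produces a set of indices on which $v_i$ is non-decreasing. By Definition 2, the sum of the $v_i$ over this set is at most $\eta(V_r(b)+2)$. Therefore

$$z_j\le3\eta(V_r(b)+2)+4\eta=1.$$

Now match the $B$ digits with the $3^d$ triadic subcubes of a cube, so that the middle digit corresponds to the central subcube. This maps the cells in $[0,1)$ to triadic subcubes of $[0,1]^d$ and preserves measure, inclusion and disjointness of interiors. We obtain concentric cubes $Q_j'\subset Q_j$ with volumes $v_j'$ and $v_j$ and with center $x_j$. By (12), the interior of $Q_j$ does not meet $Q_i'$ for $i<j$.

**Step 2: Proof of a).** Let $g_0$ be an infinitely differentiable density supported in $[-1/4,1/4]^d$. Let $\mu$ have the density

$$\sum_{j=0}^\infty\frac{2^{-j-1}}{v_j'}\,g_0\Big(\frac{x-x_j}{(v_j')^{1/d}}\Big).$$

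Since $1/v_j'=O(j^2)$, this series and all its termwise derivatives converge uniformly.

Choose an infinitely differentiable, $(p,C)$-smooth $g:\mathbb R^d\to[0,1]$ which has compact support in $(-1/2,1/2)^d$ and equals a positive constant on $[-1/4,1/4]^d$. Then

$$f_j(x)=v_j^{p/d}\,g\Big(\frac{x-x_j}{v_j^{1/d}}\Big)$$

belongs to $\mathcal F$. It vanishes on $G=\bigcup_{i<j}Q_i'$, and $\mu(G)\ge1-2^{-j}$.

For $j\ge1$ and $2^j\le n<2^{j+1}$ we have $\mu(G)^n\ge1/16$. Applying (4) to $f_j$ and $-f_j$, and using $v_j\ge\eta b_j^r/B$, we get

$$R_n(\mu)\ge c\,2^{-j}v_j^{pq/d}\ge c\,b_j/n.$$

**Step 3: Proof of b).** For signs $\varepsilon=(\varepsilon_j)_{j\ge0}$ consider $\sum_j\varepsilon_jf_j$. Cubes $Q_j$ of equal size have disjoint interiors. Hence the part of the sum belonging to side length $3^{-l}$ has its derivatives of order $i\le k+1$ bounded by $c\,3^{-l(p-i)}$. Since $0<\beta<1$,

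$$\sum_{l\ge0}\min\{3^{-l\beta},\,3^{l(1-\beta)}\|x-z\|\}\le c\|x-z\|^\beta.$$

So there is a $c_0>0$ such that $m^{(\varepsilon)}=c_0\sum_j\varepsilon_jf_j$ belongs to $\mathcal F$ for all $\varepsilon$.

Let $2^j\le n<2^{j+1}$ with $j\ge1$, and take two sign sequences which differ only in coordinate $j$. By (4), as in Step 2, at least one of them gives a risk of at least $c_4a_n$, provided $c_4$ is small enough. If the signs are independent and uniformly distributed, each $n\ge2$ therefore belongs to $E$ with probability at least $1/2$.

By the reverse Fatou lemma, the upper limit in b) has expectation at least $1/2$. Hence it is at least $1/2$ for some $\varepsilon$. $\square$

### 3.4. Proof of Theorem 4

The next lemma replaces Theorem 1. Part a) is a crude form of the determinant argument of DeVore, Petrova and Wojtaszczyk (2013). Part b) follows from Smolyak's lemma (cf. Bakhvalov (1971)).

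**Lemma 2** *For all $x_1,\dots,x_N\in[0,1]^d$:*

*a) $\prod_{i=1}^Ne(x_i;\{x_1,\dots,x_{i-1}\})\le N^N\prod_{l=0}^{N-1}\delta_l$.*

*b) $\max_xe(x;\{x_1,\dots,x_N\})\ge\delta_N$.*

**Proof.** a) Let $f_i\in\mathcal F$ attain the $i$-th factor. The matrix $(f_j(x_i))_{i,j\le N}$ is triangular, and the left-hand side is its determinant. For each $\varepsilon>0$ it differs entrywise by at most $\delta_l+\varepsilon$ from a matrix of rank at most $l$. So its $(l+1)$-th singular value is at most $N\delta_l$.

b) Put $S=\{x_1,\dots,x_N\}$, and equip the linear span of $\mathcal F$ with the norm whose unit ball is $\mathcal F$. On the subspace of functions vanishing on $S$, evaluation at $x$ has norm $e(x;S)$. By the Hahn–Banach theorem there are numbers $g_i(x)$ with

$$\Big|f(x)-\sum_{i=1}^Ng_i(x)f(x_i)\Big|\le e(x;S)\qquad(f\in\mathcal F).$$

Take for $\mathcal V$ the bounded functions in the span of $g_1,\dots,g_N$. $\square$

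**Proof of Theorem 4.** Elementary calculus shows that

$$\kappa=\min_{A>0}\frac{(1+\gamma)A+q\sigma}{A^\omega},\tag{13}$$

and that the minimum is attained at $A=\omega q\sigma$. In view of (1), it suffices to prove a lower bound on $R_n$ for one design and an upper bound on $L_n$ for all designs.

**Step 1: The lower bound.** By Lemma 2 b) we can choose $x_1,x_2,\dots$ successively with $e(x_i;\{x_1,\dots,x_{i-1}\})\ge\delta_{i-1}$. Put $A=\omega q\sigma$, and let $\mu$ give $x_i$ a mass proportional to $\exp(-Ai^{1+\gamma})$.

For large $n$ define $i$ by

$$A(i-1)^{1+\gamma}<\log n\le Ai^{1+\gamma}.$$

The set $G=\{x_1,\dots,x_{i-1}\}$ has $\mu(G)\ge1-c/n$. Apply (4) to $\pm f$, where $f$ attains $e(x_i;G)$. This gives $R_n(\mu)\ge c\exp(-Ai^{1+\gamma})\,\delta_{i-1}^q$, and therefore

$$\log(nR_n(\mu))\ge-\big((1+\gamma)A+q\sigma+o(1)\big)\,i^\gamma=-(\kappa+o(1))(\log n)^\omega.$$

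**Step 2: A dominant error level.** For the upper bound, suppose to the contrary that some design $\mu$ and some $\kappa'\in(0,\kappa)$ satisfy

$$nL_n\ge\exp(-\kappa'(\log n)^\omega)\quad\text{for all large }n,\tag{14}$$

where $L_n=L_n(\mu)$. By Lemma 2 a), uniformly over all sequences of points,

$$\sum_{i=1}^N\log\big(e(x_i;\{x_1,\dots,x_{i-1}\})^q\big)\le-\frac{q\sigma+o(1)}{1+\gamma}\,N^{1+\gamma}.\tag{15}$$

For each large $n$ there is a $t(n)\in[n^{-2},1]$ such that $\pi(n)=\mathbf P\{e(X;S_n)^q\ge t(n)\}$ satisfies

$$t(n)\,\pi(n)\ge\frac{L_n}{4\log n}.\tag{16}$$

Otherwise, integrating the tail probabilities would give $L_n\le n^{-2}+L_n/2$, contrary to (14).

The expected number of $i\le n$ with $e(X_i;S_{i-1})^q\ge t(n)$ is at least $n\pi(n)$. By (15), applied to these points, their number is always at most $c(\log n)^{1/\gamma}$. Together with (14) and (16) this shows, for large $n$,

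$$n^{-2}\le\pi(n)\le c\,(\log n)^{1/\gamma}/n.\tag{17}$$

**Step 3: Extraction of a sequence of points.** Let $n_1$ be large, and define recursively

$$y_i=\log n_i,\qquad t_i=t(n_i),\qquad\pi_i=\pi(n_i),\qquad n_{i+1}=\big\lceil y_i^{5+1/\gamma}/\pi_i\big\rceil.$$

Put $N_i=\lfloor n_i/y_i^3\rfloor$. If $n_1$ is large enough, (17) implies for all $i$ that

$$y_i+1\le y_{i+1}\le3y_i,\qquad N_{i+1}-N_i\ge2y_i/\pi_i.$$

The set

$$G_i=\big\{x:\mathbf P\{e(x;S_{n_i})^q\ge t_i\}\ge\pi_i/2\big\}$$

has $\mu(G_i)\ge\pi_i/2$. So with probability at least $1-\exp(-y_i)$, some $X_n$ with $N_i<n\le N_{i+1}$ falls into $G_i$. For $x\in G_i$, (3) and (17) give

$$\mathbf P\{e(x;S_{N_i})^q\ge t_i\}\ge(\pi_i/2)^{1/\lfloor y_i^3\rfloor}\ge1-3/y_i^2.$$

The observations in the $i$-th window are independent of $S_{N_i}$. Hence, with probability at least $1-\exp(-y_i)-3/y_i^2$, this window contains an observation $x_i$ with $e(x_i;S_{N_i})^q\ge t_i$.

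For large $n_1$ the failure probabilities sum to less than one, so there is an outcome in which all windows succeed. In this outcome $x_1,\dots,x_{i-1}\in S_{N_i}$, and (15) yields

$$\sum_{i=1}^N\log t_i\le-\frac{q\sigma+o(1)}{1+\gamma}\,N^{1+\gamma}.\tag{18}$$

**Step 4: The contradiction.** Fix $\kappa''\in(\kappa',\kappa)$. By (14) and (16), $1/\pi_i\le4y_it_in_i\exp(\kappa'y_i^\omega)$. For large $n_1$ it follows that

$$y_{i+1}-y_i\le\log t_i+\kappa''y_i^\omega\qquad(i\ge1).\tag{19}$$

Since $t_i\le1$, concavity gives $y_{i+1}^{1-\omega}-y_i^{1-\omega}\le\kappa''$. Hence

$$A=\limsup_{N\to\infty}y_N/N^{1+\gamma}$$

is finite. Sum (19) over $i\le N$, divide by $N^{1+\gamma}$, and use (18) together with $y_i^\omega\le(A^\omega+o(1))\,i^\gamma$. The result is

$$(1+\gamma)A+q\sigma\le\kappa''A^\omega.$$

This is impossible for $A=0$, and for $A>0$ it contradicts (13). $\square$
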